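# The Cost of Restricted Interleaving in Quantum Network Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copies of a quantum network can be used one after another, nested, braided, or interleaved in any other causal order. We ask how many copies are needed to identify one of $M$ networks, with error at most $1/3$, when some of these orders are forbidden. The number of access points is fixed, the dimensions are arbitrary, and the order is chosen in advance.

We show that whenever $n$ arbitrarily interleaved copies suffice, so do $O(n^2\log M\,(\log\log 4M)^2)$ copies used one at a time. Conversely, forbidding any one fixed pattern of interleaving can raise the number of copies from $n$ to $\Omega(n^2\log M/\log(n\log M))$, provided $\log M$ is at least a sufficiently large multiple of $\log^2 n$. With polynomially many hypotheses it can still raise the number to $\Omega(n^{2-\epsilon})$, for any fixed $\epsilon>0$. In particular, braided strategies for superchannels can be quadratically better than every combination of nested and successive strategies, and every additional copy that may be kept open can give a quadratic advantage.

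## 1 Introduction

Much of quantum hypothesis testing is concerned with comparing ways of accessing an unknown object. For two quantum channels, adaptive and parallel strategies have the same Stein exponent [2, 3], and this was recently extended to strategies without a definite causal order [4]. With finitely many copies these classes differ [5, 6]. A natural way to quantify such differences is the number of copies needed to reach a given error, which has been studied for channels in [7, 8].

Quantum networks [9, 10] add a freedom that channels do not have. A copy of a network can be left open at an access point while other copies are used, so the experimenter also has to choose a *schedule*. Hirche [1] introduced successive, nested and braided strategies for superchannels and gave converse bounds for each of them. He also asked whether braiding can improve on nesting in the Stein exponent of two fixed superchannels. Keeping several copies open is known to matter elsewhere, for example in quantum hedging [11] and in concurrent cryptographic protocols [12]. None of these works compares the numbers of copies that different schedules need for discrimination.

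In this work we consider $M$ hypotheses at constant error and ask for the price of restricting the schedule. If $n$ freely interleaved copies identify the network, how many are needed when copies may not be braided, or when only one may be open at a time? It is not obvious that the answer is polynomial in $n$ and $\log M$. An interleaved strategy can use one copy to answer a quantum challenge posed by another, and the dimension of that challenge is unbounded.

We find that the price is about $n^2\log M$, and that it hardly depends on what is forbidden. For networks with $k$ components and schedules fixed in advance,
$$O\big(k^2n^2\log M\,(\log\log 4M)^2\big)$$
successive copies always suffice (Theorem 4.2). On the other hand, for every fixed pattern and for $\log M$ at least a large multiple of $\log^2n$, some family requires
$$\Omega\big(n^2\log M/\log(n\log M)\big)$$
copies from all schedules that avoid the pattern (Theorem 4.3 and Corollary 4.7). Both $M$ and the dimensions grow with $n$ in these examples, so they make no claim about error exponents of a fixed pair.

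The closest earlier results we know of compare quantum with classical queries in the exact learning of Boolean functions [13, 14]. There, $n$ quantum queries can be replaced by $O(n^2\log M/\log n)$ classical ones [14]. Our upper bound follows their plan of combining a hybrid argument [15] with an entropy that decreases in every round. We additionally have to handle noise, hidden memories and quantum outputs, and for the outputs we use a variant of the observable selection of [16]. Our lower bound has to hold against fully coherent strategies, which differ from the optimal one only in their schedule. It uses quantum money [17] made of random phase states [18], together with Zhandry's recording technique [19]. That a which-path record can remove a quadratic speedup is familiar from [20].

We introduce networks and schedules in Section 2. In Section 3 we extract single-copy tests from an interleaved strategy. Section 4 contains the main results, and Section 5 applies them to the classes of [1]. We conclude in Section 6. A lemma on accessible information is proved in Appendix A.

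## 2 Preliminaries

### 2.1 Setup

All systems are finite dimensional, logarithms are natural, and $[N]=\{1,\dots,N\}$. We use the root fidelity and the Bures distance,
$$f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad B(\rho,\sigma)=\sqrt{2-2f(\rho,\sigma)}.$$
The function $f$ is concave and multiplicative under tensor products. By Uhlmann's theorem, the metric $B$ is the smallest Euclidean distance between purifications. We also have
$$1-f(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_1\le B(\rho,\sigma).\tag{1}$$

### 2.2 Quantum networks and schedules

A network with $k-1$ access points is a $k$-comb $\Theta$. It can be realized by isometries
$$V^j:I_j\otimes S_{j-1}\to O_j\otimes S_j,\qquad j\in[k],$$
called its *components* [9, 10]. The memory $S_j$ includes all environments and is never accessible, and $S_0$ is trivial. We assume $k\ge2$. Superchannels are the case $k=2$.

**Definition 2.1.** A *schedule* on $N$ copies is a word in which each letter of $[N]$ occurs exactly $k$ times. The $j$-th occurrence of $i$ stands for component $j$ of copy $i$. A schedule $\mathsf w$ *contains* a schedule $\mathsf u$ if deleting some copies from $\mathsf w$ gives $\mathsf u$, up to renaming letters. Otherwise $\mathsf w$ *avoids* the *pattern* $\mathsf u$.

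A *strategy* consists of a schedule, an initial state, arbitrary channels on the experimenter's systems between the components, and a final measurement. These are the fully general adaptive strategies of [1]. For a given schedule and set of outcomes, the strategies correspond to a compact convex set of testers [9, 10]. If $\mathsf w$ contains $\mathsf u$, every strategy for $\mathsf u$ can be run with $\mathsf w$ by giving fixed inputs to the surplus copies.

A copy is *open* between its first and last component. A schedule is *successive* if at most one copy is open at any time. For $k=2$ and four copies, the schedules of [1] are
$$\text{successive: }11223344,\qquad\text{nested: }12344321,\qquad\text{braided: }12132434 .$$
Parallel strategies can be run with the nested schedule.

### 2.3 Copy complexity

A strategy *identifies* a family $\mathcal F=\{\Theta_x\}_{x\in[M]}$, $M\geq2$, if for every $x$ it outputs $x$ with probability at least $2/3$ when all copies are $\Theta_x$.

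**Definition 2.2.** For a class $\mathcal W$ of schedules, $n_{\mathcal W}(\mathcal F)$ is the least number of copies with which a strategy with schedule in $\mathcal W$ identifies $\mathcal F$. We write $n_{fg}$ for the class of all schedules and $n_{sa}$ for the successive ones. The *cost* of $\mathcal W$ is
$$C_{\mathcal W}(n,M)=\sup\{n_{\mathcal W}(\mathcal F):\ |\mathcal F|\le M,\ n_{fg}(\mathcal F)\le n\},$$
where the supremum is over families of $k$-combs of arbitrary dimensions.

## 3 Single-copy tests

As a first step we show that an interleaved strategy yields informative tests of a single copy. Fix a strategy $\mathcal S$ with $n$ copies, dilate its operations to isometries, and write $\mathcal S(\Theta)$ for the experimenter's state before the measurement.

Given a known comb $\Xi$ with a chosen realization, the test $T_\Xi$ acts on one copy of an unknown comb $\Theta$ as follows. It draws $(i,j)\in[n]\times[k]$ uniformly and runs $\mathcal S$ with $\Theta$ as copy $i$, simulating all other copies with $\Xi$. It stops right after component $j$ of copy $i$. The output $T_\Xi(\Theta)$ consists of $(i,j)$ and all systems except the memory of $\Theta$. The remaining components of $\Theta$ receive fixed inputs, and their outputs are discarded.

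The following is the hybrid argument of [15], adapted to hidden memories. It is important that the test does not depend on $\Theta$.

**Lemma 3.1.** *For all $k$-combs $\Theta$ and $\Xi$,*
$$B\big(\mathcal S(\Theta),\mathcal S(\Xi)\big)\le 2kn\,B\big(T_\Xi(\Theta),T_\Xi(\Xi)\big).$$

*Proof.* Enlarge the memories so that both combs use the same spaces, and let $V^j$ be the components of $\Theta$. Suppose that step $t$ of the schedule is component $j$ of copy $i$. Denote the global pure state after this step by $\psi_t$ if all copies are $\Theta$, by $\xi_t$ if all are $\Xi$, and by $\eta_t$ if only copy $i$ is $\Theta$. A superscript minus denotes the state just before the component acts.

Let $b_{i,j}$ be the Bures distance between $\eta_t$ and $\xi_t$ after tracing out the memory of copy $i$. By Uhlmann's theorem, some unitary $G_{i,j}$ on that memory satisfies $\|\eta_t-G_{i,j}\xi_t\|=b_{i,j}$. Set $G_{i,0}=1$ and $b_{i,0}=0$.

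Between components $j-1$ and $j$ of copy $i$, these two experiments apply the same isometries, none of which touches its memory. Hence $\|\eta_t^--G_{i,j-1}\xi_t^-\|=b_{i,j-1}$. Since $\eta_t=V^j\eta_t^-$, we get
$$\|V^jG_{i,j-1}\xi_t^--G_{i,j}\xi_t\|\le b_{i,j-1}+b_{i,j}.\tag{2}$$

Let $G_t$ be the tensor product, over all copies, of the most recent of these unitaries at time $t$. It commutes with the experimenter's operations, and its factors on the other copies commute with step $t$. Therefore (2) gives
$$\|\psi_t-G_t\xi_t\|\le\|\psi_{t-1}-G_{t-1}\xi_{t-1}\|+b_{i,j-1}+b_{i,j}.$$
Summing over $t$ and tracing out the memories,
$$B\big(\mathcal S(\Theta),\mathcal S(\Xi)\big)\le2\sum_{i,j}b_{i,j}\le2kn\Big(\frac1{kn}\sum_{i,j}b_{i,j}^2\Big)^{1/2}.$$
The square root equals $B(T_\Xi(\Theta),T_\Xi(\Xi))$, because $(i,j)$ is a classical part of the output. ∎

This separates the hypotheses from a reference comb. To separate them from each other, we choose the reference by a fixed point argument.

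**Lemma 3.2.** *Suppose that $\mathcal S$ identifies $\{\Theta_x\}$, and let $\mu$ be a distribution with $\max_x\mu(x)\le3/4$. Then $288k^2n^2$ independent runs of a suitable single-copy test produce states $\omega_x$ with*
$$\sum_x\mu(x)\,\tfrac12\|\omega_x-\bar\omega\|_1\ge\frac1{256},\qquad\bar\omega=\sum_x\mu(x)\omega_x .$$

*Proof.* Put $\delta=1/(12kn)$. For $x\ne y$, (1) gives $B(\mathcal S(\Theta_x),\mathcal S(\Theta_y))\ge1/3$. By Lemma 3.1 and the triangle inequality, for every $\Xi$,
$$\text{at most one $x$ satisfies }\ B\big(T_\Xi(\Theta_x),T_\Xi(\Xi)\big)<\delta.\tag{3}$$

For a distribution $\lambda$ on $[M]$, realize $\Xi_\lambda=\sum_x\lambda_x\Theta_x$ by controlling the components on a memory register in the state $\sum_x\sqrt{\lambda_x}|x\rangle$. Then $\rho_x^\lambda=T_{\Xi_\lambda}(\Theta_x)$ is continuous in $\lambda$, and $T_{\Xi_\lambda}(\Xi_\lambda)=\sum_x\lambda_x\rho^\lambda_x$. Define
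$$d_\lambda(x,y)=\min\{1,B(\rho_x^\lambda,\rho_y^\lambda)/\delta\},\qquad a_\lambda(x)=\sum_y\mu(y)d_\lambda(x,y),$$
and let $Z_\lambda=\{x:a_\lambda(x)<1/2\}$. Since $d_\lambda(x,y)\le a_\lambda(x)+a_\lambda(y)$, all $x,y\in Z_\lambda$ satisfy $B(\rho_x^\lambda,\rho_y^\lambda)<\delta$.

Assume that $\sum_x\mu(x)a_\lambda(x)<1/8$ for every $\lambda$. Markov's inequality gives $\mu(Z_\lambda)>3/4$, so $Z_\lambda$ always has at least two elements. Normalizing the vector $\big(\max\{0,\tfrac12-a_\lambda(x)\}\big)_x$ therefore defines a continuous map of the probability simplex to itself. By Brouwer's theorem it has a fixed point $\lambda$, whose support is $Z_\lambda$. Concavity of $f$ now gives
$$B\Big(\rho_x^\lambda,\sum_y\lambda_y\rho_y^\lambda\Big)<\delta\qquad\text{for all }x\in Z_\lambda,$$
contradicting (3).

Hence, for some $\lambda$, the mean of $d_\lambda$ under $\mu\times\mu$ is at least $1/8$. Let $\omega_x$ consist of $2/\delta^2=288k^2n^2$ copies of $\rho_x^\lambda$. By (1) and multiplicativity,
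$$\tfrac12\|\omega_x-\omega_y\|_1\ge1-e^{-d_\lambda(x,y)^2}\ge\tfrac12d_\lambda(x,y)^2 .$$
The mean of the left side is thus at least $1/128$. The triangle inequality through $\bar\omega$ gives the claim. ∎

## 4 Bounds for network discrimination with many copies

We begin with successive strategies, for which we prove achievability. We then give a converse that holds even for much larger classes.

### 4.1 Successive adaptive strategies

The test in Lemma 3.2 depends on $\mu$. To choose the next test, we have to turn its quantum outputs into classical information at a good rate per copy. The next lemma does this and is proved in Appendix A.

**Lemma 4.1.** *Let $X\sim\mu$ take values in $[M]$, $M\ge2$, and suppose that $\sum_x\mu(x)\frac12\|\omega_x-\bar\omega\|_1\ge\gamma>0$. Put $J=\lceil\log_2(8\gamma^{-2}\log M)\rceil$. Then for some $h\ge1$ there is a measurement on $\omega_X^{\otimes h}$ whose outcome $Y$ satisfies*
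$$I(X;Y)\ge\frac{\gamma^2}{64J^2}\,h .$$

**Theorem 4.2 (Serialization).** *There is a universal constant $C$ such that every family $\mathcal F$ of $M\geq2$ $k$-combs satisfies*
$$n_{sa}(\mathcal F)\le C\,k^2\,n_{fg}(\mathcal F)^2\,\log M\,(\log\log4M)^2 .$$

*Proof.* Let $n=n_{fg}(\mathcal F)<\infty$ and $\gamma=1/256$, take $J$ from Lemma 4.1, and set
$$\kappa=\frac{\gamma^2}{64J^2\cdot288k^2n^2}.$$
Fix a prior on $x$ and proceed in rounds. If the current posterior $\mu$ gives some hypothesis probability above $3/4$, output that hypothesis. Otherwise, prepare $h$ copies of the state from Lemma 3.2, measure them as in Lemma 4.1, and update $\mu$. Each copy of the network is finished before the next is started.

Conditioned on the past, a round that uses $c$ copies of the network lowers the entropy of the posterior by at least $\kappa c$ in expectation. The initial entropy is at most $\log M$, so the expected total number of copies is at most $\kappa^{-1}\log M$.

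Abort if more than $N=\lceil12\kappa^{-1}\log M\rceil$ copies would be needed. By Markov's inequality this has probability at most $1/12$. Without aborting, the average error is at most $1/4$. Thus for every prior there is a successive strategy with $N$ copies and average error at most $1/3$.

These strategies form a compact convex set, and the average error is bilinear in strategy and prior. The minimax theorem gives one strategy with error at most $1/3$ for every $x$. Since $J=O(\log\log4M)$, this concludes the proof. ∎

### 4.2 Strategies that avoid a pattern

The protocol above feeds only classical information forward, so one might expect coherent strategies with some interleaving to do much better. We now show that in the worst case they do not, as long as a single pattern is missing.

**Theorem 4.3 (Converse for a forbidden pattern).** *Let $\mathsf u$ be a schedule on $m\ge2$ copies, and let $q\ge1$ and $r\ge2$ be integers. There is a family of $M$ $k$-combs, with $\log M\le C\,r\log(kmqr)$ for a universal constant $C$, such that:*

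1. *It is identified without error by $q$ consecutive repetitions of $\mathsf u$ followed by one more copy.*
2. *Every strategy whose schedule avoids $\mathsf u$ and has*
$$N\le\frac{r\,q^{2-4/r}}{30k}$$
*copies succeeds with probability at most $3/5$ under the uniform prior.*

The network will issue a quantum token with amplitude about $1/q$. The token advances through $km$ stages, and completes them only if it is passed through copies arranged as $\mathsf u$. A completed token can be handed back, which lets the amplitude grow to one in $q$ passes. Without the pattern, tokens are never completed and appear only at a rate of about $1/q^2$. They are of no use until about $r$ of them have been issued.

**The networks.** Set
$$L=km,\qquad\theta=\frac{\pi}{2q},\qquad K=r\,(400kq^2r)^2,\qquad\Omega=[L]\times[K]\times[K].$$
For $p\in[L]$, let position $p$ of $\mathsf u$ be the $j(p)$-th occurrence of the letter $a(p)$.

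Choose $\mathcal Z\subseteq\{\pm1\}^\Omega$ such that any $2r+4$ coordinates of a uniform element of $\mathcal Z$ are independent and uniform. The standard construction by polynomials over a binary field gives $|\mathcal Z|\le(2|\Omega|)^{2r+4}$, see [22]. The hypotheses are the pairs $x=(z,s)\in\mathcal Z\times\{0,1\}$, so $M$ obeys the stated bound.

For a *stage* $p\in[L]$ and a *serial number* $\nu\in\{0,\dots,K\}$, define the token
$$E_z|p,\nu\rangle=\frac1{\sqrt K}\sum_{e\in[K]}z_{p,\nu,e}\,|p,\nu,e\rangle,\qquad z_{p,0,e}:=1 .$$
Thus $E_z$ is an isometry into the space $H$ spanned by all $|p,\nu,e\rangle$. Tokens with serial number $0$ do not depend on $z$. We also write
$$|L,\pm\rangle=\frac1{\sqrt K}\sum_{\nu=1}^K(\pm1)^\nu|L,\nu\rangle .$$
These two vectors are orthogonal because $K$ is even.

The memory of a copy has basis $|\bot\rangle$ and $|a,\nu\rangle$, with $a\in[m]$ and $0\le\nu\le K$. It starts in $|\bot\rangle$. Put
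$$\mathrm{in}(p,\nu)=\begin{cases}\bot&j(p)=1,\\(a(p),\nu)&\text{otherwise,}\end{cases}\qquad
\mathrm{out}(p,\nu)=\begin{cases}\bot&j(p)=k,\\(a(p),\nu)&\text{otherwise.}\end{cases}$$
For $j\in[k]$ we define an operator $W_j$. For all $p\ge2$ with $j(p)=j$ and all $\nu\ge0$, it maps
$$|p-1,\nu\rangle|\mathrm{in}(p,\nu)\rangle\mapsto|p,\nu\rangle|\mathrm{out}(p,\nu)\rangle.\tag{4}$$
In addition, $W_1$ maps
$$\begin{aligned}|L,0\rangle|\bot\rangle&\mapsto\cos\theta\,|\alpha_0\rangle+\sin\theta\,|\alpha_1\rangle,\\ |L,+\rangle|\bot\rangle&\mapsto-\sin\theta\,|\alpha_0\rangle+\cos\theta\,|\alpha_1\rangle,\end{aligned}\tag{5}$$
where
$$|\alpha_0\rangle=|1,0\rangle|a(1),0\rangle,\qquad|\alpha_1\rangle=\frac1{\sqrt K}\sum_{\nu=1}^K|1,\nu\rangle|a(1),\nu\rangle .$$
Each $W_j$ vanishes on the orthogonal complement of its listed inputs. The listed inputs are orthonormal, and so are their images, so $W_j$ is a partial isometry.

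Let $\Pi_1$ be the projector onto $|L,-\rangle|\bot\rangle$, and let $\Pi_j=0$ for $j>1$. Component $j$ of $\Theta_x$ takes $H$ as input and returns $H$ together with a flag:
$$V_x^j=E_zW_jE_z^\dagger\otimes|\mathrm{ok}\rangle+E_z\Pi_jE_z^\dagger\otimes|x\rangle+\big(1-E_z(W_j^\dagger W_j+\Pi_j)E_z^\dagger\big)\otimes|\mathrm{fail}\rangle .$$
This is an isometry, since the flags are orthonormal and $W_j^\dagger W_j+\Pi_j$ is a projector.

*Proof of Theorem 4.3, part 1.* Prepare the known state $E_z|L,0\rangle$ and pass $H$ through $m$ copies in the order $\mathsf u$. Rule (5) applies at the first position and rule (4) at all later ones. Afterwards every flag is $\mathrm{ok}$ and every memory is back in $|\bot\rangle$. The pass therefore rotates the plane spanned by $E_z|L,0\rangle$ and $E_z|L,+\rangle$ by the angle $\theta$.

After $q$ passes the state is $E_z|L,+\rangle$. Applying the phase $(-1)^\nu$ on $H$ gives $E_z|L,-\rangle$, and the first component of one more copy returns the flag $x$. ∎

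**Recording the tokens.** For the converse, fix a strategy with $N\geq1$ copies whose schedule avoids $\mathsf u$. Dilate its operations to isometries, and keep all $N$ memories in the global state throughout.

Let $V_z^j$ be $V_x^j$ with the flag $|x\rangle$ replaced by a new fixed flag $|*\rangle$. It does not depend on $s$, has degree at most two in $z$, and can be written as
$$V_z^j=1\otimes|\mathrm{fail}\rangle+E_z\Gamma_jE_z^\dagger,\tag{6}$$
where
$$\Gamma_j=W_j\otimes|\mathrm{ok}\rangle+\Pi_j\otimes|*\rangle-(W_j^\dagger W_j+\Pi_j)\otimes|\mathrm{fail}\rangle,\qquad\|\Gamma_j\|\le2.$$

Following [19], we expand a vector-valued function on the whole cube $\{\pm1\}^\Omega$ as
$$\varphi(z)=\sum_{D\subseteq\Omega}\Big(\prod_{\omega\in D}z_\omega\Big)\varphi_D$$
and identify it with $\sum_D|D\rangle\otimes\varphi_D$. Its norm $\|\varphi\|$ is then the root mean square of $\|\varphi(z)\|$ over the cube. Multiplication by $z_\omega$ toggles the membership of $\omega$ in $D$. Write $\|\varphi\|_{\mathcal Z}$ for the root mean square over $\mathcal Z$. The choice of $\mathcal Z$ ensures
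$$\|\varphi\|_{\mathcal Z}=\|\varphi\|\qquad\text{if }\deg\varphi\le r+2.\tag{7}$$

**Definition 4.4.** A *configuration* $(D,\sigma)$ consists of a set $D\subseteq\Omega$ and basis states $\sigma_1,\dots,\sigma_N$ of the memories. It is *legal at time $t$* if every serial number $\nu\in[K]$ satisfies one of the following.

- It is *unused*, that is, it occurs neither in $D$ nor in $\sigma$.
- It occurs in exactly one triple $(p,\nu,e)\in D$. There are steps $t_1<\dots<t_p\le t$ and a map $\iota:\{a(1),\dots,a(p)\}\to[N]$ such that step $t_l$ is component $j(l)$ of copy $\iota(a(l))$ for all $l\le p$. Moreover, $\sigma_i=(a,\nu)$ only if $\iota(a)$ is defined and equals $i$.

The map $\iota$ is injective, because different letters are matched with first components at different steps. A triple with $p=L$ would therefore exhibit $\mathsf u$ inside the schedule. Hence
$$\text{no legal configuration contains a triple of stage }L.\tag{8}$$
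This is the only place where we use that the schedule avoids $\mathsf u$.

Let $\mathcal L_t$ be the span of the configurations that are legal at time $t$ and have $|D|\le r$, tensored with the experimenter's systems. The experimenter's isometries do not affect configurations. Put $\varepsilon=4\sqrt{r/K}$.

**Lemma 4.5.** *Let step $t$ be component $j$ of copy $i$. On $\mathcal L_{t-1}$ we can write $V_z^j=A_0+A_1+A_{\rm err}$ such that:*

1. *$A_0$ and $A_1$ produce only configurations that are legal at time $t$. The operator $A_0$ preserves $|D|$, and $A_1$ increases it by one.*
2. *$\|A_1\|\le\theta$, and $A_1=0$ unless $j=1$. The outputs of $A_0$ and $A_1$ have the memory of copy $i$ in orthogonal subspaces.*
3. *$\|A_{\rm err}\|\le\varepsilon$ and $\sqrt2\,\|\Pi_jE_z^\dagger\|\le\varepsilon$.*

*All norms are those of the restrictions to $\mathcal L_{t-1}$.*

*Proof.* For $\nu\ge1$, the operator $E_z^\dagger$ acts as
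$$|D\rangle|p,\nu,e\rangle\mapsto K^{-1/2}\,|D\,\triangle\,\{(p,\nu,e)\}\rangle|p,\nu\rangle .$$
For $\nu=0$ it acts in the same way but leaves $D$ unchanged. Write $E_z^\dagger=E_++E_-$, where $E_+$ collects the cases in which a triple is added to $D$.

Each output basis vector of $E_-$ has at most $K$ preimages, so $\|E_-\|\le1$. On legal configurations, an output of $E_+$ has at most two triples with serial number $\nu$, and hence at most two preimages. Thus $\|E_+\|\le\sqrt{2/K}$. We put $E_z\Gamma_jE_+$ into $A_{\rm err}$, and the term $1\otimes|\mathrm{fail}\rangle$ of (6) into $A_0$.

It remains to analyze $E_z\Gamma_jE_-$. By (8), the outputs of $E_-$ involve only basis vectors $|D',\sigma\rangle|p,\nu\rangle$ of two kinds:

- $\nu=0$, and $(D',\sigma)$ is legal.
- $\nu\ge1$, $p<L$, the set $D'$ has no triple with serial number $\nu$, and adding $(p,\nu,e)$ gives a legal configuration for every $e$.

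In particular $\Pi_jE_-=0$, which proves the second bound in item 3. Likewise, the second line of (5) does not contribute. We go through the remaining terms of $\Gamma_j$.

*The term $W_j^\dagger W_j$.* It multiplies each of these basis vectors by $0$ or $1$. If $\nu\geq1$, then $E_z$ adds back a triple with the same stage and serial number. Legality and $|D|$ are preserved, and we put this term into $A_0$.

*Rule (4).* For $\nu=0$, it changes neither $D$ nor any memory with a nonzero serial number. For $\nu\ge1$, it advances the stage to $p+1$, where $j(p+1)=j$, and $E_z$ adds a triple $(p+1,\nu,e)$. Set $t_{p+1}=t$. If $j=1$, the letter $a(p+1)$ is new and we set $\iota(a(p+1))=i$. If $j>1$, the rule requires $\sigma_i=(a(p+1),\nu)$, so legality already gives $\iota(a(p+1))=i$. The new memory state is $(a(p+1),\nu)$ or $\bot$, and other serial numbers are unaffected. The result is legal at time $t$ and has the original $|D|$. We put this term into $A_0$.

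*The first line of (5).* The part with $|\alpha_0\rangle$ involves only serial number $0$ and goes into $A_0$. In $|\alpha_1\rangle$ we split the sum into unused and used serial numbers. An unused $\nu$ receives a triple of stage $1$, which is legal with $t_1=t$ and $\iota(a(1))=i$. These terms form $A_1$. The used serial numbers, of which there are at most $r$, go into $A_{\rm err}$. Before the isometry $E_z$ is applied, each of the two parts sends distinct basis vectors to orthogonal vectors. Their norms are therefore at most $\sin\theta$ and $\sqrt{r/K}$, respectively.

Altogether $\|A_{\rm err}\|\le2\sqrt{2/K}+\sqrt{r/K}\le\varepsilon$.

Finally, let $j=1$. All outputs of $A_1$ have $\sigma_i=(a(1),\nu)$ with $\nu\ge1$. No legal input has such a memory, because copy $i$ has not been used yet. No term of $A_0$ creates one, because rule (4) for $j=1$ only writes letters different from $a(1)$. This gives the orthogonality in item 2. ∎

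*Proof of Theorem 4.3, part 2.* Let $T=kN$. Since $r^{2/r}<2.1$ and $(2k)^{2/r}\le2k$, the assumption on $N$ implies
$$N\le\frac{q^2r}{7}\,(2kq^2r)^{-2/r}.\tag{9}$$
In particular, $\varepsilon T\le1/100$ and $\lambda:=r/(N\theta^2)\ge1$.

Let $U_t$ be the experimenter's isometry before step $t$, and let $\psi_t(z,s)$ be the true state after that step. We approximate it by a function of degree at most $r$ that does not depend on $s$. Start with $\varphi_0=\psi_0\in\mathcal L_0$. Set
$$\tilde\varphi_t=(A_0+A_1)U_t\varphi_{t-1},$$
with the operators of step $t$, and let $\varphi_t\in\mathcal L_t$ be the part of $\tilde\varphi_t$ with $|D|\le r$.

Since $V_z^j$ is an isometry, $\|A_0+A_1\|\le1+\varepsilon$. Hence $\|\varphi_t\|\le e^{\varepsilon T}$, and orthogonality gives $\|A_0\|\le1+\varepsilon$. By items 1 and 2 of Lemma 4.5,
$$\langle\tilde\varphi_t|\lambda^{|D|}|\tilde\varphi_t\rangle\le\big((1+\varepsilon)^2+\lambda\|A_1\|^2\big)\,\langle\varphi_{t-1}|\lambda^{|D|}|\varphi_{t-1}\rangle .$$
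Truncation can only decrease this moment, and $A_1$ is nonzero in at most $N$ steps. The moment is therefore at most $e^{2\varepsilon T+\lambda N\theta^2}=e^{2\varepsilon T+r}$. Using $e\theta^2<7/q^2$ and (9), we obtain
$$\|\tilde\varphi_t-\varphi_t\|\le e^{\varepsilon T}\Big(\frac e\lambda\Big)^{r/2}\le e^{\varepsilon T}\Big(\frac{7N}{q^2r}\Big)^{r/2}\le\frac{e^{\varepsilon T}}{2kq^2r}\le\frac{e^{\varepsilon T}}{14T}.$$

Now fix $s$. The error made in step $t$ satisfies
$$\|V_x^jU_t\varphi_{t-1}-\varphi_t\|_{\mathcal Z}\le\sqrt2\,\|\Pi_jE_z^\dagger U_t\varphi_{t-1}\|_{\mathcal Z}+\|V_z^jU_t\varphi_{t-1}-\varphi_t\|_{\mathcal Z},$$
where the first term accounts for replacing $|x\rangle$ by $|*\rangle$. Both functions on the right have degree at most $r+2$, so by (7) their norms can be computed on the whole cube. Lemma 4.5 and the truncation bound show that their sum is at most $e^{\varepsilon T}(2\varepsilon+1/(14T))$.

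The true evolution is an isometry for each $z$, so these errors add:
$$\|\psi_T(\cdot,s)-\varphi_T\|_{\mathcal Z}\le e^{1/100}\Big(\frac2{100}+\frac1{14}\Big)<\frac1{10}.$$
Consequently, the mean of $\|\psi_T(z,0)-\psi_T(z,1)\|$ over $\mathcal Z$ is below $1/5$. For each $z$, the success probabilities on $(z,0)$ and $(z,1)$ sum to at most one plus this distance. The average success probability is thus at most $3/5$. ∎

### 4.3 The cost of a pattern

Theorem 4.2 gives an upper bound for the schedules avoiding $\mathsf u$ unless $\mathsf u$ is itself successive. In that remaining case, a simple pointer chasing example shows that the cost is at least polynomial in $M$.

**Lemma 4.6.** *Let $\mathsf u$ be the successive schedule on $m\ge2$ copies. For every $K\ge2$ there are $2K^{m-1}$ $k$-combs that are identified without error using $\mathsf u$, while every schedule avoiding $\mathsf u$ needs at least $\sqrt K/12$ copies.*

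*Proof.* A hypothesis consists of $y_1,\dots,y_{m-1}\in[K]$ and $y_m\in\{1,2\}$. Put $y_0=1$. The first component keeps its input $|l,y\rangle$, $l\in[m]$, in memory and records whether $y=y_{l-1}$. The last component outputs $y_l$ if this test was passed and $0$ otherwise. The other components are trivial. Clearly $m$ successive copies reveal the hypothesis.

Consider a schedule on $N$ copies that avoids $\mathsf u$. Let $d(i)$ be the length of the longest successive chain of copies ending in copy $i$, so that $d(i)\le m-1$. Modify the experiment by letting copy $i$ fail the test whenever $l>d(i)$. The modified experiment does not depend on $y_m$.

When copy $i$ starts, all finished copies have $d<d(i)$ and all started copies have $d\le d(i)$. The modified state at that time therefore depends only on $y_0,\dots,y_{d(i)-1}$. For a uniform hypothesis, its expected weight on the inputs $|l,y_{l-1}\rangle$ with $l>d(i)$ is at most $1/K$. The two versions of copy $i$ differ only on these inputs.

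Adding the errors as before, the true and modified final states have root mean square distance at most $2N/\sqrt K$. The average success probability is at most $\frac12+2N/\sqrt K$, which gives the claim. ∎

We can now combine the results. Write $\mathrm{Av}(\mathsf u)$ for the class of schedules that avoid $\mathsf u$.

**Corollary 4.7.** *Fix $k\geq2$ and a pattern $\mathsf u$ on $m\ge2$ copies, and let $n>m$. There are positive constants $c,C$, depending only on $k$ and $m$, such that the following hold.*

1. *If $\log M\ge C\log^2n$, then*
$$C_{\mathrm{Av}(\mathsf u)}(n,M)\ge c\,\frac{n^2\log M}{\log(n\log M)}.$$
2. *If $0<\epsilon\le1$ and $M\ge n^{C\epsilon^{-1}\log(2/\epsilon)}$, then $C_{\mathrm{Av}(\mathsf u)}(n,M)\ge c\,n^{2-\epsilon}$.*
3. *If $\mathsf u$ is not successive, then $C_{\mathrm{Av}(\mathsf u)}(n,M)\le C\,n^2\log M\,(\log\log4M)^2$.*
4. *If $\mathsf u$ is successive and $M\ge2^m$, then $C_{\mathrm{Av}(\mathsf u)}(m,M)\ge c\,M^{1/(2m-2)}$.*

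*Proof.* Apply Theorem 4.3 with $q=\lfloor(n-1)/m\rfloor\ge n/(2m)$, and let $C_0\ge1$ be its universal constant. For item 1 take
$$r=\Big\lfloor\frac{\log M}{C_0\log(kmn\log M)}\Big\rfloor .$$
The family then has at most $M$ members. For large enough $C$ we have $r\ge\max\{2,\log q\}$, so $q^{-4/r}\ge e^{-4}$. For item 2 take $r=\lceil4/\epsilon\rceil$. Item 3 follows from Theorem 4.2, because successive schedules avoid $\mathsf u$. Item 4 is Lemma 4.6. ∎

## 5 Examples

We now return to superchannels, $k=2$. The lower bounds in Sections 5.1 and 5.2 are stated for $\log M\ge C\log^2n$.

### 5.1 Braided and nested strategies

Call a schedule *well-bracketed* if any two copies are either successive or nested. These are the schedules available when a superchannel can only be applied, as a whole, to a channel that has already been built. They include all mixtures of successive, nested and parallel strategies, and they are exactly the schedules avoiding $1212$.

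Deleting every third copy from the braided schedule on $3q+1$ copies leaves $q$ repetitions of $1212$ and one final copy. By Theorem 4.3, there are therefore families that $O(n)$ braided copies identify perfectly, while well-bracketed strategies need $\Omega(n^2\log M/\log(n\log M))$ copies.

The comparison also goes the other way. The braided schedule avoids $1221$, and repetitions of $1221$ are well-bracketed. Thus each of the two classes can be quadratically better than the other.

Neither advantage can be much larger. Successive schedules are well-bracketed, and the odd-numbered copies of a braided schedule are successive, so Theorem 4.2 applies to both classes.

### 5.2 The number of open copies

A schedule with at most $w$ copies open at any time avoids the nested pattern on $w+1$ copies. Repeating that pattern needs only $w+1$ open copies. For every fixed $w$, allowing one more open copy can therefore reduce the number of copies from $\Omega(n^2\log M/\log(n\log M))$ to $n$.

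These advantages do not compound. By Theorem 4.2, going from one open copy to arbitrarily many gains at most logarithmic factors more than a single such step can.

| Class of schedules | An avoided pattern | Lower bound on the cost | Theorem 4.2 applies? |
|---|---|---|---|
| Successive | $1212$ | $n^2\log M/\log(n\log M)$ | yes |
| Well-bracketed | $1212$ | same | yes |
| Braided | $1221$ | same | yes, with a factor 2 |
| At most $w$ open copies, $w$ fixed | nested on $w+1$ copies | same | yes |
| Nested, including parallel | $1122$ | $\sqrt M$, already for $n=2$ | no |

*Table 1: Costs for superchannels, up to constant factors. The lower bound in the first four rows assumes $\log M\ge C\log^2n$. The last row follows from Lemma 4.6.*

## 6 Conclusions

We have studied how restrictions on interleaving affect the identification of one of $M$ quantum networks at constant error. For a fixed number of components and $\log M\ge C\log^2n$, forbidding a single non-successive pattern has the same worst-case cost as forbidding all interleaving, up to logarithmic factors. That cost is $n^2\log M$.

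Several questions remain. Our bounds differ by a factor $\log(n\log M)(\log\log4M)^2$, and we do not know whether the dependence on $k$ in Theorem 4.2 is optimal. For polynomially many hypotheses we obtain every exponent below two, but not the exponent two itself. Finally, like [1], we have only considered schedules that are fixed in advance. It would be interesting to extend the bounds to schedules under classical or quantum control.

## Appendix A: Extracting classical information

The central step below selects, from copies of a state, an observable with nearly maximal expectation. Chen, O'Donnell, Pelecanos and Wright [16, Appendix A] do this with a number of copies logarithmic in the number of observables. As in their proof, we average over the number of copies that are measured. We need a version in which the logarithm is replaced by a mutual information, and we prove it directly. The measurement is of the type introduced by Beigi and Tomamichel [21].

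*Proof of Lemma 4.1.* Let $\Lambda_y$ project onto the positive part of $\omega_y-\bar\omega$, and set
$$Z_y=\Lambda_y-\operatorname{Tr}[\bar\omega\Lambda_y]\,1,\qquad\phi(x,y)=\operatorname{Tr}[\omega_xZ_y].$$
Then $\|Z_y\|\le1$ and $\mathbb E\,\phi(X,X)\ge\gamma$, while $\mathbb E\,\phi(X,y)=0$ for each $y$. For $0\le s\le\gamma$ define
$$R(s)=\min\{I(X;Y):\ \mathbb E\,\phi(X,Y)\ge s\},$$
where the minimum is over joint distributions on $[M]^2$ with $X\sim\mu$. We have $R(\gamma)\le\log M$. Pinsker's inequality gives $R(s)\ge s^2/2$, because $\phi$ has mean zero when $X$ and $Y$ are independent.

It follows that $R(\gamma)\le2^JR(\gamma/2)$. With $\Delta=\gamma/(2J)$, some $s\in\{\gamma/2+\Delta,\gamma/2+2\Delta,\dots,\gamma\}$ therefore satisfies
$$R(s)\le2R(s-\Delta).\tag{10}$$
We will find a measurement whose outcome has $\mathbb E\,\phi(X,Y)\ge s-\Delta$.

Let $P(y|x)$ attain $R(s)$, and let $P(y)$ be its output distribution. Put $\beta=\Delta/2$ and
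$$\Sigma_t=\sum_yP(y)\,(e^{\beta Z_y})^{\otimes t},\qquad g_t=\sum_x\mu(x)\operatorname{Tr}[\omega_x^{\otimes t}\log\Sigma_t].$$
The operators
$$Q_{t,y}=P(y)\int_0^\infty(\Sigma_t+v)^{-1}(e^{\beta Z_y})^{\otimes t}(\Sigma_t+v)^{-1}\,dv$$
are positive and sum to the identity. Let $Y_t$ be the outcome of this measurement on $\omega_X^{\otimes t}$.

The logarithm is operator concave, so it lies below its tangent at $\Sigma_t\otimes1$:
$$\log\Sigma_{t+1}\le\log\Sigma_t\otimes1+\sum_yQ_{t,y}\otimes(e^{\beta Z_y}-1).$$
Since $e^{\beta Z_y}-1\le\beta Z_y+\beta^2$, taking expectations gives
$$g_{t+1}\le g_t+\beta\,\mathbb E\,\phi(X,Y_t)+\beta^2,\qquad g_0=0.\tag{11}$$

On the other hand, for each $h\geq1$ and each $x$ in the support of $\mu$, operator monotonicity and concavity give
$$\log\Sigma_h\ge\sum_{y:\,P(y|x)>0}P(y|x)\,\log\Big(\frac{P(y)}{P(y|x)}\,(e^{\beta Z_y})^{\otimes h}\Big).$$
Taking expectations yields $g_h\ge\beta hs-R(s)$.

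Choose $h=\lceil4R(s)/\Delta^2\rceil$. Summing (11) over $0\le t<h$, we find a $t$ with
$$\mathbb E\,\phi(X,Y_t)\ge s-\beta-\frac{R(s)}{\beta h}\ge s-\Delta .$$
By the definition of $R$ and by (10), $I(X;Y_t)\ge R(s)/2$. Finally, $4R(s)/\Delta^2\ge2J^2\ge1$, so $h\le8R(s)/\Delta^2$. Measuring $t$ of the $h$ copies therefore gives
$$I(X;Y_t)\ge\frac{h\Delta^2}{16}=\frac{\gamma^2}{64J^2}\,h .\qquad∎$$
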